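\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathbb I}
\newcommand{\Den}{\mathsf{Den}}
\newcommand{\Unb}{\mathsf{Unb}}
\newcommand{\Bet}{\mathsf{Bet}}
\newcommand{\Cyc}{\mathsf{Cyc}}
\newcommand{\Sep}{\mathsf{Sep}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\allr}{\mathfrak R^{+}}
\newcommand{\alli}{\mathfrak I^{+}}
\newcommand{\allf}{\mathfrak F}
\newcommand{\eps}{\varepsilon}
\newcommand{\pcase}[1]{\smallskip\noindent\underline{#1}}

\title[Points and Intervals with Arbitrary Definable Relations]{First-Order Languages of Points and Intervals with Arbitrary Definable Relations over Dense Linear Orders}
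\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Time can be described in terms of points, of intervals, or of both. Conradie, Durhan and Sciavicco determined, over dense and over unbounded linear orders, which sets of the 26 basic relations among points and intervals are complete, that is, define all 26 in first-order logic without equality. We remove the restriction to basic relations and admit as primitives all relations, of any arity, that are first-order definable without parameters. Over the class of all dense linear orders there are then exactly 44 maximally incomplete sets. We list them, and recover the known classification for this class as a special case. Over the orders that are both dense and unbounded we determine all languages: there are exactly 979 up to expressive equivalence. In particular, Allen's interval structure over the rationals has exactly 108 first-order reducts up to interdefinability. Over the class of all unbounded orders, in contrast, there are infinitely many maximally incomplete sets.
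\end{abstract}

\maketitle

\section{Introduction}

Temporal reasoning has two traditional ontologies, one built on instants and one on periods~\cite{vB}, and many applications need both. On a linear order, two intervals stand in one of Allen's thirteen relations~\cite{Allen}. With the three relations between points and the ten between objects of different sorts, these make 26 \emph{basic} relations. A first-order temporal language takes some relations as primitive, and it is \emph{complete} if it defines all the basic ones. Natural primitives, however, are often not basic: \emph{$x$ intersects $y$} is a disjunction of basic relations, and \emph{$z$ is the convex hull of $x$ and $y$} is ternary.

In this paper every relation that is first-order definable without parameters may serve as a primitive. We prove three results, collected in Theorem~\ref{thm:main}.
\begin{enumerate}
\item Over the class $\Den$ of all dense linear orders, with or without extreme points, there are exactly 44 maximally incomplete sets. They give an explicit criterion for the completeness of any set of primitives.
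\item Over the class $\Den\cap\Unb$ of dense unbounded orders there are exactly 979 expressively different languages, and we describe them all. With intervals only, and with equality, there are exactly 108.
\item Over the class $\Unb$ of all unbounded orders there are infinitely many maximally incomplete sets.
\end{enumerate}

\medskip
\noindent{\bf Earlier Work and Motivation.}
The closest work is that of Conradie, Durhan and Sciavicco. They listed the minimally complete and the maximally incomplete sets of \emph{basic} relations over all orders and over weakly discrete orders~\cite{CDS1}, and over $\Den$ and $\Unb$~\cite{CDS2}. Their method combines individual definitions with a computer search through the subsets of a finite set of relations, and so does not extend to unbounded arity. Our first result contains their main theorem for $\Den$ (Corollary~\ref{cor:basic}). We do not subsume their theorem for $\Unb$; our third result shows that it has no extension with a finite list.

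The second result is a classification of \emph{reducts}, that is, of the structures definable on the domain of a given structure, up to interdefinability. The order $(\Q,<)$ has five reducts~\cite{Frasnay,Cameron}, and 116 once a constant is added~\cite{JZ}. Finiteness is not automatic, even for homogeneous structures in finite relational signatures~\cite{CFKP}. Some related facts about pairs are known. Thomas showed that the symmetric group of $\Q$, acting on two-element sets, is a maximal closed group~\cite[Example~1.2]{Thomas}; see also~\cite{BB}. This is one of our 108 groups. Georgakopoulos showed that the automorphisms of the intersection graph of the chords of a circle come from homeomorphisms of the circle~\cite{Geo}. To our knowledge, the reducts of Allen's structure have not been classified before. Our proofs rely on Cameron's theorem and the Ryll-Nardzewski theorem. They also use known ideas on Jordan groups, finite covers and line graphs, which we credit where they occur.

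\medskip
\noindent{\bf Structure of the paper.}
Section~\ref{sec:basics} fixes the setting, and Section~\ref{sec:tools} develops the tools shared by the two classifications. Sections~\ref{sec:comp} and~\ref{sec:incomp} contain the completeness and the incompleteness results. Section~\ref{sec:all} finds all languages over $\Den\cap\Unb$, and Section~\ref{sec:harvest} assembles the main theorem.

\section{Basics}\label{sec:basics}

\subsection{Syntax and semantics}

For a nonempty linear order $\mathbb D$, let $\I(\mathbb D)$ be the set of intervals $[a,b]$ with $a<b$. We identify $[a,b]$ with the set $\{a,b\}$. We keep the notation of~\cite{CDS2}. The mixed relations $0_{ip},\dots,4_{ip}$ say that a point lies before, at the beginning of, strictly inside, at the end of, or after an interval. The set $\alli$ consists of equality $=_i$ and the relations \emph{starts} ($14_{ii}$), \emph{finishes} ($03_{ii}$), \emph{during} ($04_{ii}$), \emph{overlaps}, \emph{meets} and \emph{before}. The set $\allr=\alli\cup\{0_{ip},\dots,4_{ip},<,=_p\}$ contains all basic relations up to inverses. For a set $S$ of relations, $FO+S$ is two-sorted first-order logic with a truth constant, with symbols for the members of $S$, and \emph{without} built-in equality.

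\begin{definition}
Let $\allf$ be the set of all relations, of any positive arity and any sorts, given by parameter-free formulas of $FO+\allr$. Let $\mathrm C$ be a class of linear orders. A set $S\subseteq\allf$ \emph{defines} $r\in\allf$ over $\mathrm C$ if one formula of $FO+S$ is equivalent to $r$ in $\langle\mathbb D,\I(\mathbb D)\rangle$ for all $\mathbb D\in\mathrm C$. Two sets are \emph{expressively equivalent} if they define the same relations. The set $S$ is \emph{complete} if it defines all of $\allr$, and hence all of $\allf$. The terms \emph{minimally complete} and \emph{maximally incomplete} refer to inclusion among subsets of $\allf$.
\end{definition}

\subsection{(Un)definability and permutation groups}

All our groups are permutation groups on countable sets, and they preserve sorts when there are sorts. A group is \emph{closed} if it is closed under pointwise convergence. A closed group is determined by its invariant relations. We write $G_Y$ for the pointwise stabilizer of $Y$.

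\begin{theorem}[Engeler, Ryll-Nardzewski, Svenonius; see {\cite[\S7.3]{Hodges}}]\label{thm:RN}
If the automorphism group of a countable structure in a countable signature has finitely many orbits on $n$-tuples for every $n$, then the structure is $\omega$-categorical, and its relations definable with equality are exactly the invariant ones.
\end{theorem}

Let $A=\operatorname{Aut}(\Q,<)$, and let $\Cyc$ be the automorphism group of the cyclic order of $\Q$. With $\rho(a)=-a$, put $\Bet=A\cup\rho A$ and $\Sep=\Cyc\cup\rho\,\Cyc$; these are the automorphism groups of betweenness and of separation. Let $\Sym$ be the full symmetric group. We call these five the \emph{Cameron groups}. A group is \emph{highly homogeneous} if it is transitive on $n$-element subsets for every $n$.

\begin{theorem}[Cameron~\cite{Cameron}]\label{thm:cam}
A closed highly homogeneous group on a countably infinite set becomes a Cameron group under some identification of the set with $\Q$. The closed groups between $A$ and $\Sym$ are exactly the five Cameron groups.
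\end{theorem}

A \emph{character} of a group will mean a continuous homomorphism \emph{onto} $\Z_2$.

\begin{lemma}\label{lem:char}
The groups $A$, $\Cyc$ and $\Sym$ have no character, while $\Bet$ and $\Sep$ have one each. The normalizer of $A$ and of $\Bet$ is $\Bet$, and that of $\Cyc$ and of $\Sep$ is $\Sep$.
\end{lemma}

\begin{proof}
The kernel of a character of $A$ contains $A_F$ for some finite $F$, and so for every $F$ of that size. The union of these stabilizers is dense in $A$, a contradiction. The kernel of a character of a Cameron group is therefore a Cameron group of index two in it, which gives the first claim. A permutation normalizing $A$ (resp., $\Cyc$) permutes its two orbits on pairs (resp., triples) of distinct elements. One normalizing $\Bet$ or $\Sep$ normalizes the kernel of its character.
\end{proof}

The next lemma is a standard argument on Jordan groups; compare~\cite{AN}. Call an infinite set $X$ \emph{good} for a group $G$ if the elements of $G$ that fix everything outside $X$ act highly homogeneously on $X$.

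\begin{lemma}\label{lem:jordan}
The union of two intersecting good sets is good.
\end{lemma}

\begin{proof}
Let $X,X'$ be the sets. It suffices to move any finite $F\subseteq X\cup X'$ into $X'$ by elements supported in $X$ or in $X'$. If $X\cap X'$ is infinite, move $F\cap X$ into it. Otherwise, first move $F\cap X'$ inside $X'$ so that it avoids $X$, and then move $F\cap X$ inside $X$ so that it meets $X'$. This decreases $|F\setminus X'|$, and we repeat.
\end{proof}

For $k\in\Sym$ and $c\colon\Q\to\Z_2$, let $(k,c)$ be the permutation $(u,i)\mapsto(ku,i+c(u))$ of $\Q\times\Z_2$. We identify $\Z_2$ with the constant functions. The following fourteen closed groups are the \emph{double covers}:
\begin{itemize}
\item $K\times 0$ and $K\times\Z_2$, for each Cameron group $K$;
\item $\{(k,\chi(k)):k\in K\}$, where $K\in\{\Bet,\Sep\}$ and $\chi$ is its character;
\item the group $\widetilde\Cyc$ of all $(k,c)$ with $k\in\Cyc$ such that $c(u)\ne c(v)$ exactly when $k$ inverts the order of $u$ and $v$, and the group $\widetilde\Sep=\widetilde\Cyc\cup(\rho,0)\widetilde\Cyc$.
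\end{itemize}
Each $k\in\Cyc$ is increasing or exchanges the two sides of an irrational cut, so it has two lifts to $\widetilde\Cyc$. Fix an involution $\theta\in\Cyc$ of the second kind. Its lifts have square $(1,1)$.

Finite covers of Cameron groups were described by Ivanov~\cite{Ivanov}; see also~\cite{Bodor}. We include a proof of the case we need.

\begin{lemma}\label{lem:cover}
A closed group $M\ge A\times0$ of permutations $(k,c)$ either contains every $(1,c)$ or is one of the fourteen double covers.
\end{lemma}

\begin{proof}
The set $M_0=\{c:(1,c)\in M\}$ is a closed $A$-invariant subspace of $\Z_2^\Q$. Suppose that it is proper. Then it satisfies an equation $\sum_{u\in F}c(u)=0$ with $F$ finite and nonempty. Moving one element of $F$ and adding the two equations gives $c(u)=c(v)$ for some, hence all, $u<v$. So $M_0\subseteq\Z_2$.

As $\Z_2^\Q$ is compact, the projection $K$ of $M$ to $\Sym$ is closed, and so is a Cameron group. For $(k,c)\in M$ the value $\eta_k(u,v)=c(u)+c(v)$ depends only on $k,u,v$, and by compactness it is continuous in $k$. It vanishes for $k\in A$, its values on the three pairs of a triple add up to $0$, and
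\[
\eta_{kk'}(u,v)=\eta_{k'}(u,v)+\eta_k(k'u,k'v).
\]
If $\rho\in K$, then, since $\rho$ normalizes $A$, this identity makes $\eta_\rho$ constant on pairs of distinct elements. Hence $\eta_\rho=0$.

Let $K^0\in\{A,\Cyc,\Sym\}$ have index at most two in $K$. For $u\ne v$, the map $k\mapsto\eta_k(u,v)$ is a homomorphism on $K^0_{u,v}$. This stabilizer is isomorphic to $A^3$, $A^2$ or $\Sym$, so the homomorphism is zero. It follows that for $k\in K^0$ the value $\eta_k(u,v)$ is $0$ if $k$ keeps the order of $u,v$, and is a constant $\eta_0$ if $k$ inverts it. (Put $\eta_0=0$ if $K^0=A$.)

If $\eta_0=0$, then $M\le K\times\Z_2$, so $M$ is this product or the graph of a continuous homomorphism $K\to\Z_2$. If $\eta_0=1$, each $k\in K^0$ inverts an even number of pairs in each triple, so $K^0=\Cyc$. Squaring a lift of $\theta$ gives $(1,1)\in M$, and $M$ is $\widetilde\Cyc$ or $\widetilde\Sep$.
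\end{proof}

\subsection{Strategy}

A dense order with more than one point is elementarily equivalent to exactly one of the four orders $\Q\cup T$ with $T\subseteq\{-\infty,+\infty\}$. Let $\Omega_T$ be the two-sorted set of points and intervals of $\Q\cup T$. The group $A$ acts on it with finitely many orbits on $n$-tuples. By Theorem~\ref{thm:RN}, our task is essentially to find the closed groups above $A$.

A \emph{frame} is a set on which $A$ acts with finitely many orbits, each of which is a \emph{fixed element}, a \emph{line} (a copy of $\Q$), or the \emph{plane} $\I=\I(\Q)$, which occurs at most once. Thus $\Omega_T$ is a frame. Its lines are the set $P$ of rational points and the sets $L_t=\{\{t,a\}:a\in\Q\}$ for $t\in T$. The \emph{coordinates} of an element are the zero, one or two rationals occurring in it, and $\Sym$ acts on every frame through coordinates. For a finite set $Y$, let $E(Y)$ be the set of coordinates of its members, and let $e(Y)=|E(Y)|$.

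A \emph{column} (resp., \emph{row}) consists of the members of the plane with a given left (resp., right) endpoint, ordered by the other endpoint. Let $B_L$ be the group of permutations that act on each column by an order automorphism and fix everything off the plane, and put $W_L=B_LA$. Define $B_R$ and $W_R$ in the same way from rows.

The central step is a dichotomy: a closed group above $A$ contains $B_L$ or $B_R$, or else it acts on the plane by permuting endpoints. We prove this by counting coordinates. In the second case only lines remain, and Cameron's theorem applies.

\section{Groups Acting on Points and Intervals}\label{sec:tools}

Throughout this section, $G\ge A$ is a group on a frame.

\subsection{Sliding and grids}

\begin{lemma}\label{lem:slide}
Let $X$ be a line, a column or a row, and let $Y_0$ be a finite set disjoint from $X$. Suppose that, for all finite $Y\subseteq X$ and all $x\in X\setminus Y$, the orbit $G_{Y_0\cup Y}x$ contains a neighbourhood of $x$ in $X$. Then any increasing tuple from $X$ is taken to any other of the same length by an element of $G_{Y_0}$.
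\end{lemma}

\begin{proof}
As $G\ge A$, finitely many elements of $X$ cut it into open pieces, each lying in one orbit of $G_{Y_0\cup Y}$. By the hypothesis, each convex subset of $X$ that avoids $Y$ lies in one orbit. So we may move one entry of a tuple freely between its neighbours, fixing the other entries and $Y_0$. Such moves, beginning with the last entry, take both tuples to a common tuple far to the right.
\end{proof}

An \emph{$n$-grid} is a set $\{[s,t]:s\in U,\ t\in U'\}$, where $U,U'\subseteq\Q$ have $n$ elements each and $\max U<\min U'$. Say that $G$ has the \emph{grid property} if there is a constant $m$ such that $e(gX)\le mn$ for all $n$, all $n$-grids $X$ and all $g\in G$.

\begin{lemma}\label{lem:grid}
A closed group $G\ge A$ on $\Omega_T$ that contains neither $B_L$ nor $B_R$ has the grid property.
\end{lemma}

\begin{proof}
Since $G$ is closed, the hypothesis of Lemma~\ref{lem:slide} fails for some column and for some row. Now $A$ is transitive on the plane, and orbits shrink when more elements are fixed. So there are one $[a,b]\in\I$ and one finite set $Y\not\ni[a,b]$ such that $O=G_Y[a,b]$ contains no neighbourhood of $[a,b]$ in its column, and none in its row.

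Choose disjoint open intervals $J\ni a$ and $J'\ni b$ of $\Q$ containing no other member of $E(Y)$. For $s\in J$ and $t\in J'$, let $Y_{s,t}$ and $O_{s,t}$ be the images of $Y$ and $O$ under an element of $A$ that takes $a,b$ to $s,t$ and fixes the rest of $E(Y)$. Thus $O_{s,t}=G_{Y_{s,t}}[s,t]$.

Let $X$ be the $n$-grid on $U,U'$. After applying an element of $A$, we may assume $U\subseteq J$ and $U'\subseteq J'$. For small rational $\eps>0$, put
\[
Z_\eps=\bigcup\bigl\{Y_{s,t}: s\in U+\{0,\pm\eps\},\ t\in U'+\{0,\pm\eps\}\bigr\}.
\]
No member of $Y$ has both $a$ and $b$ as coordinates, so $|Z_\eps|\le 3n|Y|$.

Fix $x=[s,t]\in X$. The sets $O_{s,t-\eps}$, $O_{s,t}$ and $O_{s,t+\eps}$ are $G_{Z_\eps}$-invariant. The element $x$ lies in the second but not in all three, because $O$ misses all $[a,b']$ with $b'\in J'$ on one side of $b$. An element with no coordinate at distance at most $\eps$ from $t$ lies in all three or in none, since elements of $A$ that fix it carry $O_{s,t}$ to the other two. Hence every $z\in G_{Z_\eps}x$ has a coordinate within $\eps$ of $t$. Symmetrically, it has one within $\eps$ of $s$. So no $z\ne x$ lies in $G_{Z_\eps}x$ for arbitrarily small $\eps$.

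Let $g\in G$, and let $u$ be a coordinate of $gx$. The distance from $u$ to $E(gZ_\eps)$ tends to $0$ with $\eps$. Otherwise a fixed small change of $u$ would give an element $y\neq gx$ lying in $A_{gZ_\eps}gx$ for arbitrarily small $\eps$, and $z=g^{-1}y$ would contradict the previous paragraph. For small $\eps$, therefore, distinct coordinates of $gX$ have distinct nearest points in $E(gZ_\eps)$. So $e(gX)\le2|Z_\eps|\le6|Y|n$.
\end{proof}

\subsection{Recovering endpoints}

Call a finite set $X$ \emph{spread} if $e(gX)\le e(X)$ for all $g\in G$. Every finite set has a spread image under $G$. The proof of the next lemma follows the usual computation of o-minimal dimension by fibres.

\begin{lemma}\label{lem:spread}
If the frame has no plane, or $G$ has the grid property, then subsets of spread sets are spread.
\end{lemma}

\begin{proof}
For finite $Y$, let $\delta(x/Y)$ be the largest number of coordinates outside $E(Y)$ of a member of $G_Yx$. We claim that $\delta(gx/gY)=\delta(x/Y)$ for $g\in G$. The value $0$ means that the orbit is finite, so it is preserved. If the value is $2$, then $G_Yx$ contains $n$-grids for all $n$. So $G_{gY}gx$ contains $n^2$ elements with at most $mn$ coordinates in total. Only $O(n)$ of these can have fewer than two coordinates outside $E(gY)$, so $\delta(gx/gY)=2$. The same holds for $g^{-1}$, and the claim follows.

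Enumerate $X$ as $x_1,\dots,x_j$. By the claim, $gx_i$ adds at most $\delta(x_i/\{x_1,\dots,x_{i-1}\})$ coordinates to those of $gx_1,\dots,gx_{i-1}$. Choosing the images one at a time gives a $g$ that attains all these bounds. So $X$ is spread exactly when each $x_i$ attains its bound, and then its initial segments are spread. The enumeration was arbitrary.
\end{proof}

We now reconstruct endpoints as cliques of intervals, in the manner of Whitney's theorem on line graphs~\cite{Whitney}.

\begin{lemma}\label{lem:vertex}
Let $G\geq A$ act on $\Omega_T$ with the grid property, and let $\Pi$ be the orbit containing the plane. There is $T'\subseteq T$ such that $\Pi$ is the set of two-element subsets of $V=\Q\cup T'$, and the action on $\Pi$ is induced by a transitive action of $G$ on $V$.
\end{lemma}

\begin{proof}
Call distinct $x,y\in\Pi$ \emph{adjacent} if $e(g\{x,y\})\le3$ for all $g\in G$. This relation is $G$-invariant, and adjacent members of the plane share a coordinate. By Lemma~\ref{lem:spread}, a spread subset of $\Pi$ lies in the plane, and two of its members are adjacent exactly when they share a coordinate.

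Columns are cliques. Otherwise, by $A$-invariance, no two members of any column are adjacent. In a spread image of an $n$-grid, the images of the $n$ rows then have disjoint sets of coordinates, each of size at least $\sqrt n$. This contradicts the grid property for large $n$. Rows are cliques for the same reason.

A \emph{star} is a maximal infinite clique. Four or more pairwise intersecting two-element sets have a unique common element. Given two or three distinct stars, choose from each a finite subset with at least four elements, so that any two of these subsets contain a non-adjacent pair between them. In a spread image of their union, each subset has a common coordinate, and these coordinates are distinct. The subsets may include any prescribed elements. It follows that two stars share at most one element, and that no element lies in three stars.

Let $\ell_a$ be the star containing the column of $a$, and $r_b$ the star containing the row of $b$. These are all distinct, except that possibly $\ell_a=r_a$ for all $a$. Each member of the plane, and hence of $\Pi$, lies in exactly two stars. So $\Pi$ is the edge set of a simple graph $\Gamma$ whose vertices are the stars, and $G$ acts edge-transitively on $\Gamma$.

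Any further star avoids the plane, so it meets some $L_t$ in an infinite set. Then $L_t$ is a clique, and the star contains $L_t$ and is fixed by $A$. Call such stars \emph{fixed}; there are at most two. If $\{t,a\}\in\Pi$ with $t\in T$ and $a\in\Q$, its two ends have finite $A_a$-orbits, so they are among $\ell_a$, $r_a$ and the fixed stars. They are not both fixed, as they would then share all of $L_t$. If $[-\infty,+\infty]\in\Pi$, it joins two fixed stars.

\pcase{$\ell_a=r_a$ for all $a$.} Name this star $a$, and let $T'=\{t:L_t\subseteq\Pi\}$. For $t\in T'$, the edges in $L_t$ join all of $\Q$ to one fixed star, which we name $t$. Different $t$ give different stars, because $\Gamma$ is simple. The vertex set is now $\Q\cup T'$. Each rational vertex is joined to all other vertices, so by edge-transitivity every vertex is. Thus $\Gamma$ is complete, and $G$ is transitive on its vertices.

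\pcase{$\ell_a\ne r_a$ for all $a$.} Let $\Gamma(v)$ be the set of neighbours of $v$. Up to finite sets,
\[
\Gamma(\ell_a)=\{r_b:b>a\},\qquad \Gamma(r_b)=\{\ell_a:a<b\}.
\]
A fixed star is joined to all the $\ell_a$ or to all the $r_b$. Write $v\prec w$ if $\Gamma(v)\setminus\Gamma(w)$ is finite and $\Gamma(w)\setminus\Gamma(v)$ is infinite. The non-fixed stars are those with infinitely many stars $\prec$-above them, and they form two mutually incomparable chains. So each $g\in G$ satisfies $g\ell_a=\ell_{p(a)}$ and $gr_a=r_{q(a)}$ for increasing bijections $p,q$, or $g\ell_a=r_{p(a)}$ and $gr_a=\ell_{q(a)}$ for decreasing ones. In both cases $g\Gamma(\ell_a)=\Gamma(g\ell_a)$ gives $p(a)=q(a)$. Hence $g\{a,b\}=\{p(a),p(b)\}$ for rational $a,b$, and the lemma holds with $T'=\emptyset$.
\end{proof}

\subsection{Frames without a plane}

Suppose that the frame has no plane. For elements with infinite $G$-orbits, write $x\approx y$ if $e(g\{x,y\})\le1$ for all $g\in G$. In a spread set such elements lie on lines, and $\approx$ means having the same coordinate. By passing to spread images, we see that:
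\begin{itemize}
\item $\approx$ is a $G$-invariant equivalence relation with finite classes;
\item a class meets an orbit that contains only one line at most once.
\end{itemize}
Equivalent elements have the same coordinates, since otherwise the stabilizer in $A$ of one of them would make the class infinite. Two infinite orbits are \emph{tied} if some class meets both. In that case every class that meets one meets the other, so being tied is an equivalence relation.

\begin{lemma}\label{lem:split}
Let $G\ge A$ be closed on a frame without a plane, and let $V$ be an orbit containing exactly one line.
\begin{enumerate}
\item The closure of the group induced on $V$ is a Cameron group for some ordering of $V$.
\item Suppose that every orbit tied to $V$ contains exactly one line. Then, for each $\alpha\in A$, the permutation that agrees with $\alpha$ on these orbits and is the identity elsewhere belongs to $G$.
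\end{enumerate}
\end{lemma}

\begin{proof}
(1) The line $X$ of $V$ is a cofinite good set for the induced group, and its translates cover $V$. Apply Lemma~\ref{lem:jordan} and Theorem~\ref{thm:cam}.

(2) Let $x\in X$, and let $Y$ be a finite set with no element equivalent to $x$. We show that $O=G_Yx$ contains a neighbourhood of $x$ in $X$. If $g(Y\cup\{x\})$ is spread, then $gx$ has a coordinate outside $E(gY)$. So $O$ is infinite, and it contains an open interval of $X$.

Suppose that the group in (1) is the symmetric group. Each $gO\cap X$ is $A_{gY}$-invariant, and so is a union of at most $2|Y|+1$ convex sets. An infinite and coinfinite subset of $V$ would have images with arbitrarily many alternations along $X$. So $O$ is cofinite in $V$, which suffices.

Otherwise, $G$ preserves or reverses a cyclic order on $V$, and $A$ preserves it by Lemma~\ref{lem:char}. By $A$-invariance, its restriction to $X$ is the usual cyclic order or its reverse, and the elements of $V\setminus X$ lie between the two ends of $X$. So in the topology of arcs, $X$ is open and carries its usual topology. As $G$ acts by homeomorphisms and the orbit $O$ has an interior point, $O$ is open.

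Now apply Lemma~\ref{lem:slide}, with $Y_0$ consisting of $V\setminus X$ and finitely many elements outside the orbits tied to $V$. We obtain $g\in G_{Y_0}$ that agrees with $\alpha$ on a given finite subset of $V$. An element of a tied orbit is determined by its orbit and its equivalent in $V$, so $g$ also agrees with $\alpha$ on all elements equivalent to members of that subset. Since $G$ is closed, (2) follows.
\end{proof}

\section{Completeness Results in the Class $\Den$}\label{sec:comp}

We first describe the smallest closed groups properly containing $A$. If $|T|=2$, let $\sigma_p$ exchange the two extreme points, and let $\sigma_i$ exchange $[-\infty,a]$ and $[a,+\infty]$ for all $a\in\Q$; both fix everything else. Put $\Delta_T=\langle\rho,\sigma_p,\sigma_i\rangle\cong\Z_2^3$ in this case, and $\Delta_T=\langle\rho\rangle$ otherwise. Here $\rho$ acts through coordinates, so it fixes the members of $T$.

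The orders $\Q\cup\{-\infty\}$ and $\Q\cup\{+\infty\}$ induce the same cyclic order, up to the name of the extra element. For $t,t'\in T$, let $\Cyc_{t,t'}$ be its automorphism group, acting on points through $\Q\cup\{t\}$ and on intervals through $\Q\cup\{t'\}$. In each action the other member of $T$, if there is one, is fixed. Tab.~\ref{tab:min} lists $5+8+8+21=42$ closed groups on the four frames $\Omega_T$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
Family & Generated by $A$ and & $|T|=0$ & $|T|=1$ & $|T|=2$\\
\hline
Stretching & $B_L$, or $B_R$ & 2&2&2\\
Splitting & $A$ acting only on a given nonempty set of lines & 1&3&7\\
Involution & one element of $\Delta_T\setminus\{1\}$ & 1&1&7\\
Rotation & $\Cyc$, acting through coordinates & 1&1&1\\
Extreme rotation & $\Cyc_{t,t'}$, for given $t,t'\in T$ & 0&1&4\\
\hline
Total & & 5&8&21\\
\hline
\end{tabular}
\medskip
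\caption{The minimal closed groups properly containing $A$ on $\Omega_T$. Class: $\Den$.}\label{tab:min}
\end{table}

\begin{lemma}\label{lem:norm}
The normalizer of $A$ among the sort-preserving permutations of $\Omega_T$ is $\Delta_TA$.
\end{lemma}

\begin{proof}
A normalizing permutation preserves $P$ and acts on it by an element of $\Bet$. After multiplying by an element of $\Bet$, we may assume that it fixes $P$ pointwise. It then centralizes $A$, so it preserves coordinates and permutes the $A$-orbits. The only possibilities are the identity and, if $|T|=2$, the other members of $\langle\sigma_p,\sigma_i\rangle$.
\end{proof}

\begin{lemma}\label{lem:min}
Every closed group $G$ on $\Omega_T$ that properly contains $A$ contains a group of Tab.~\ref{tab:min}.
\end{lemma}

\begin{proof}
Assume that $G$ contains neither $B_L$ nor $B_R$. Lemmas~\ref{lem:grid} and~\ref{lem:vertex} give $\Pi$ and $V=\Q\cup T'$. Replacing $\Pi$ by a new copy of $V$, we view $G$ as a closed group on a frame without a plane. Its lines are the line of $V$, the line $P$, and the $L_t$ with $t\in T\setminus T'$.

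\pcase{Some infinite orbit is not tied to $V$.} Suppose that the orbit of some $L_t$ is not. Then no orbit tied to $V$ contains two lines, and we apply Lemma~\ref{lem:split}(2) to $V$. Multiplying the resulting permutation by $\alpha^{-1}$, we get a splitting group. Otherwise, the orbit of $P$ is tied to no other orbit, and the same lemma applied to it gives a splitting group.

In the remaining cases all infinite orbits are tied to $V$. So the class of a rational $a\in V$ consists of all elements with coordinate $a$.

\pcase{All infinite orbits are tied to $V$, and $T'=\emptyset$.} Each $g\in G$ acts on all coordinates by one permutation of $\Q$, and it permutes the fixed elements of the frame. If $|T|\le1$, then $G$ is a Cameron group acting through coordinates, so it contains $\rho$ or $\Cyc$. If $|T|=2$, let $G_0$ be the stabilizer of the two extreme points, which has index at most two. If $G_0=A$, then $G$ normalizes $A$, and Lemma~\ref{lem:norm} applies. Otherwise, apply Lemma~\ref{lem:cover} to the faithful action of $G_0$ on $L_{-\infty}\cup L_{+\infty}\cong\Q\times\Z_2$. It shows that $G_0$ contains $\sigma_i$, $\rho$, $\rho\sigma_i$ or $\Cyc$.

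\pcase{All infinite orbits are tied to $V$, and $T'\ne\emptyset$.} The pointwise stabilizer $G_1$ of $T'\subseteq V$ is closed and preserves the plane. If $G_1\ne A$, the earlier cases apply to $G_1$. So let $G_1=A$, and let $K$ be the Cameron group on $V$ given by Lemma~\ref{lem:split}(1). Then $K_{T'}$ is the closure of the image of $G_1$, which is $A$. In a Cameron group, the pointwise stabilizer of a nonempty finite set is intransitive on the remaining elements or contains an involution, unless the group is $\Cyc$ and the set is a singleton. Hence $T'=\{t'\}$, and $K$ is the group of the $A$-invariant cyclic order on $\Q\cup\{t'\}$. The group induced by $G$ is transitive and contains $K_{t'}$, so it is $K$.

Like every other class, the class of $t'$ contains exactly one point and, if $|T|=2$, exactly one interval. These have no coordinates, so they are some $t\in T$ and $[-\infty,+\infty]$. The action on $V$ now determines the whole action, and $G=\Cyc_{t,t'}$.
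\end{proof}

A definition over $\Den$ must work on all four orders at once, and this creates two more obstructions. Let $\kappa\colon\Omega_{\{-\infty\}}\to\Omega_{\{+\infty\}}$ be the bijection that renames $-\infty$ to $+\infty$ and keeps all coordinates. The 44 \emph{tests} are the 42 groups of Tab.~\ref{tab:min} and the two bijections $\kappa$ and $\kappa\rho$. A bijection \emph{preserves} $r\in\allf$ if it maps the interpretation of $r$ in its domain onto that in its range; otherwise it \emph{breaks} $r$. For a test $\tau$, let $\Inv(\tau)$ be the set of members of $\allf$ preserved by $\tau$ (by all its elements, if it is a group).

\begin{lemma}\label{lem:complete}
If $S\subseteq\allf$ is contained in none of the 44 sets $\Inv(\tau)$, then $S$ is complete over $\Den$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:min}, each structure $\mathcal F_T=(\Omega_T,S)$ has automorphism group $A$.

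Call two elements of one sort \emph{indistinguishable} if replacing one by the other in one position of a tuple never changes membership in a relation of $S$. This relation is an intersection of equivalence relations definable in $FO+S$. Each $\Omega_T$ has finitely many $A$-invariant binary relations, so for each sort one finite conjunction defines it in all four structures. A transposition of indistinguishable elements is an automorphism, and $A$ contains no transposition. So these conjunctions define $=_p$ and $=_i$. By Theorem~\ref{thm:RN}, each basic relation is definable in each $\mathcal F_T$.

The four structures are pairwise non-isomorphic. Indeed, $A$ has $1+|T|$ orbits on points, so we need only exclude an isomorphism $\varphi\colon\mathcal F_{\{-\infty\}}\to\mathcal F_{\{+\infty\}}$. The map $\kappa^{-1}\varphi$ would normalize $A$. By Lemma~\ref{lem:norm}, $\kappa$ or $\kappa\rho$ would then be an isomorphism, contrary to the hypothesis.

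Being countable and $\omega$-categorical, the four structures are separated by sentences of $FO+S$. The one-point order is recognized by having no intervals, and on it every basic relation is empty or full. A case distinction on these sentences gives definitions valid on all five orders, and hence on $\Den$.
\end{proof}

\section{Incompleteness Results in the Classes $\Den$ and $\Unb$}\label{sec:incomp}

\begin{lemma}\label{lem:incomp}
No group of Tab.~\ref{tab:min} contains another on the same frame. The 44 sets $\Inv(\tau)$ are incomplete over $\Den$ and pairwise incomparable.
\end{lemma}

\begin{proof}
The groups of the last three families are distinct, and each is minimal above $A$. For involutions, $A$ has index two. For rotations, use Theorem~\ref{thm:cam}. For extreme rotations, $A$ is a point stabilizer of a 2-transitive group.

The groups of the first two families preserve each $A$-orbit and the order of each line, which no group of the other families does. The group $W_L$ acts in the same way on all lines and on the left endpoints in the plane, so it contains neither $W_R$ nor a splitting group; the case of $W_R$ is symmetric. A splitting group acts by one element of $A$ on the chosen lines and by another on everything else, so it contains no stretching group and no other splitting group.

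Every $A$-invariant relation on $\Omega_T$ is the interpretation of a member of $\allf$. The interpretations on the four frames can be prescribed independently, because sentences detect extreme points. Given tests $\tau\ne\tau'$, we find $r\in\Inv(\tau')\setminus\Inv(\tau)$ as follows, letting $r$ be empty on the frames not mentioned.
\begin{itemize}
\item Let $\tau$ be a group on $\Omega_T$. If $\tau'$ is a group on the same frame, it is closed and does not contain $\tau$, so $r$ exists. Otherwise, take any $A$-invariant relation on $\Omega_T$ broken by $\tau$. If $\tau'$ is a bijection and $|T|=1$, also transport this relation along $\tau'$ or its inverse.
\item Let $\tau$ be a bijection. If $\tau'$ is a group, take the set of all points of $\Omega_{\{-\infty\}}$. If $\tau'$ is the other bijection, take the order of $P$ in $\Omega_{\{-\infty\}}$ and transport it along $\tau'$.
\end{itemize}
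Finally, $\tau$ preserves every relation defined by $\Inv(\tau)$, so this set is incomplete.
\end{proof}

The next argument extends a construction of~\cite{CDS2} that shifts the unit intervals of $\Z$.

\begin{lemma}\label{lem:unb}
There are infinitely many maximally incomplete subsets of $\allf$ over $\Unb$.
\end{lemma}

\begin{proof}
For $n\ge0$, let $S_n$ consist of $<$ and the restrictions of $1_{ip}$ and $3_{ip}$ to the intervals that do not have exactly $n$ inner points. Over $\Z$, shift by one all intervals with exactly $n$ inner points, and fix everything else. This preserves $S_n$ and breaks $1_{ip}$, so $S_n$ is incomplete. Completeness involves finitely many formulas, so by Zorn's lemma $S_n$ extends to a maximally incomplete set. For $n\ne n'$, the union $S_n\cup S_{n'}$ defines $1_{ip}$, $3_{ip}$ and $<$, and so is complete. The extensions are therefore distinct.
\end{proof}

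\section{Definability in the Class $\Den\cap\Unb$}\label{sec:all}

All orders in this class are elementarily equivalent to $\Q$. We treat intervals first, then both sorts, and finally languages without equality.

\subsection{Languages of intervals}

Let $<^+$ and $<^-$ order $\I$ by left endpoints, breaking ties by increasing and by decreasing right endpoints, respectively. Both are dense unbounded orders, and so each has its own Cameron groups.

Choose an order isomorphism of each column with $\Q$. This identifies $\I$ with $\Q\times\Q$, the first component being the left endpoint. For Cameron groups $N$ and $K$, the wreath product $N\wr K$ consists of the maps
\begin{equation}\label{eq:wr}
(u,v)\mapsto(ku,h_uv)
\end{equation}
with $k\in K$ and all $h_u\in N$. Thus $W_L=A\wr A$. This group is topologically generated by copies of $A$, so it has no character. If the $h_u$ merely normalize $N$, the \emph{signature} of the map~\eqref{eq:wr} is $(k,c)$, where $c(u)=0$ exactly when $h_u\in N$. For $N\in\{A,\Cyc\}$ and a double cover $M$, let $N*M$ be the group of all such maps with signature in $M$.

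\begin{table}[ht]
\centering\small
\begin{tabular}{|c|l|c|c|}
\hline
 & Groups & Number & Characters in total\\
\hline
(a) & the Cameron groups, acting on both endpoints & 5&2\\
(b) & $N\wr K$, with $N\in\{\Bet,\Sep,\Sym\}$ and $K$ a Cameron group & 15&6\\
(c) & $N*M$, with $N\in\{A,\Cyc\}$ and $M$ a double cover & 28&28\\
(d) & the Cameron groups of $<^+$ and $<^-$, except the symmetric one & 8&4\\
(e) & the conjugates by $\rho$ of the groups in (b), (c), (d) & 51&38\\
(f) & the symmetric group of $\I$ & 1&0\\
\hline
 & Total & 108&78\\
\hline
\end{tabular}
\medskip
\caption{The closed groups containing $A$ on $\I(\Q)$. Class: $\Den\cap\Unb$.}\label{tab:int}
\end{table}

\begin{lemma}\label{lem:prim}
Let $H\ge W_L$ be a group on $\I$ that does not preserve the partition into columns. Let $H_0\ge B_L$ be a closed group normalized by $H$. Then $H_0\ge W_L$, and $H_0$ is listed in (d) or (f) of Tab.~\ref{tab:int}.
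\end{lemma}

\begin{proof}
Columns are good for $H_0$. By Lemma~\ref{lem:jordan}, lying in a common good set is an $H$-invariant equivalence relation. Its classes are unions of columns, and some class contains two columns. By $A$-invariance there is only one class. So $H_0$ is highly homogeneous, and it is a Cameron group for some ordering of $\I$. Since $W_L$ has no character, Lemma~\ref{lem:char} gives $W_L\le H_0$. For the same reason, unless $H_0$ is the symmetric group, $W_L$ preserves the linear or cyclic order from which $H_0$ is defined.

A $W_L$-invariant linear order is determined by two signs, one within columns and one across them. The same holds for a cyclic order. Indeed, cutting it at an element outside a column orders that column increasingly or decreasingly, and the direction is determined by the cyclic order on the column itself. So one sign orients all triples that meet at most two columns, and a second orients those that meet three. In both cases the four possibilities come from $<^+$, $<^-$ and their reverses.
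\end{proof}

\begin{lemma}\label{lem:imprim}
Let $G\ge W_L$ be a closed group on $\I$ or on $\Omega_\emptyset$ that preserves the partition into columns. Its elements supported on a given column form a Cameron group $N$, the same for all columns, and $N^\Q\le G$. Every element of $G$ has a signature with respect to $N$. Replacing its action on $\I$ by its signature is a homomorphism, with kernel $N^\Q$, onto a closed group $\bar G$.
\end{lemma}

\begin{proof}
The group $N$ is closed and contains $A$, so it is a Cameron group. Conjugation by $W_L$ shows that it does not depend on the column, and $N^\Q\le G$ because $G$ is closed. If $g\in G$ acts on $\I$ by~\eqref{eq:wr}, conjugation by $g$ shows that each $h_u$ normalizes $N$. The signature is multiplicative by Lemma~\ref{lem:char}. Finally, $\bar G$ is the preimage of $G$ under the continuous section given by $h_u=\rho^{c(u)}$, where only $c=0$ is allowed if $N$ is its own normalizer.
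\end{proof}

\begin{lemma}\label{lem:108}
Tab.~\ref{tab:int} lists each closed group $H\ge A$ on $\I$ exactly once, and its character counts hold.
\end{lemma}

\begin{proof}
Suppose that $H$ contains neither $B_L$ nor $B_R$. Apply Lemmas~\ref{lem:grid} and~\ref{lem:vertex} to $\Sym\times H$ on $\Omega_\emptyset$. Then $H$ is induced by a closed group on $\Q$, and so it is in (a). Otherwise, up to conjugation by $\rho$, we have $H\ge W_L$. If $H$ does not preserve the partition into columns, apply Lemma~\ref{lem:prim} with $H_0=H$. If it does, apply Lemma~\ref{lem:imprim}. When $N$ is its own normalizer, Theorem~\ref{thm:cam} puts $H$ in (b). When it is not, the definition of $N$ prevents $\bar H$ from containing a $(1,c)$ with $c$ supported on a single element. Lemma~\ref{lem:cover} then puts $H$ in (c).

The listed groups are closed. Those in (b) and (c) determine their parameters. Those in (d) do not preserve the partition into columns, and they are distinct because $<^+$ and $<^-$ have different separation relations. No group in (b)--(d) contains $W_R$, which can put the left endpoints of intervals from distinct rows in any order; all groups in (e) do. The groups in (a) preserve the relation of sharing an endpoint, so they contain neither $W_L$ nor $W_R$.

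A character of a group in (b) or (c) vanishes on almost all factors of $N^\Q$ by continuity, and on all of them by conjugation. So it is a character of $K$ or $M$. The five groups $K\times0$ have $2$ characters in total, the five groups $K\times\Z_2$ have $1+3+1+3+1=9$, and the two graphs of characters have $2$. As $(1,1)$ is a square in $\widetilde\Cyc$, this group has no character and $\widetilde\Sep$ has one. That makes $14$ for each $N$ in (c). The other entries follow from Lemma~\ref{lem:char}.
\end{proof}

\subsection{Languages of points and intervals}

A group in (a) of Tab.~\ref{tab:int} acts on $\Q$ through endpoints. A group in (b) or (c) does so through columns, and its conjugate by $\rho$ through rows. Letting these groups act on points in the same way gives $5+43+43=91$ closed groups on $\Omega_\emptyset$, which we call \emph{linked}.

\begin{lemma}\label{lem:787}
There are exactly $787$ closed groups $G\ge A$ on $\Omega_\emptyset$. With $K$ ranging over the Cameron groups on points and $H$ over Tab.~\ref{tab:int}, they are:
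\begin{enumerate}
\item the $91$ linked groups;
\item the $5\cdot108=540$ products $K\times H$;
\item the $2\cdot78=156$ groups $\{(k,h)\in K\times H:\chi(k)=\psi(h)\}$, where $\chi$ and $\psi$ are characters.
\end{enumerate}
On a frame whose two sorts are single lines there are exactly $34$ closed groups containing $A$.
\end{lemma}

\begin{proof}
We first show that $G$ is linked or contains $A\times1$. If $G$ contains neither $B_L$ nor $B_R$, then by Lemmas~\ref{lem:grid} and~\ref{lem:vertex} it acts as a closed group on two lines, $P$ and $V$. If these are tied, $G$ is linked. If not, Lemma~\ref{lem:split} gives $A\times1\le G$.

By symmetry, we may now assume $G\ge B_L$. Suppose that $G$ does not preserve the partition into columns. Lemma~\ref{lem:prim}, applied to $H_0=\{h:(1,h)\in G\}$, gives $1\times A\le G$, and hence $A\times1\le G$. Suppose that it does. The group $\bar G$ of Lemma~\ref{lem:imprim} acts on the frame formed by $P$, by $\Q\times\Z_2$, and by the line of columns, to which the orbits in $\Q\times\Z_2$ are tied. If $P$ is also tied to this line, the action on $\I$ continuously determines the action on $P$. The projection of $G$ to $\I$ is then closed, and $G$ is linked. Otherwise Lemma~\ref{lem:split} gives $A\times1\le\bar G$, and so $A\times1\le G$.

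Now let $A\times1\le G$. The groups $K_0=\{k:(k,1)\in G\}$ and $H_0=\{h:(1,h)\in G\}$ are closed and contain $A$. They are normal in the projections $K$ and $H$ of $G$, and $K/K_0\cong H/H_0$ by Goursat's lemma. By Lemma~\ref{lem:char}, this quotient has order at most two. So $K$ and $H$ are closed, and $G$ is as in (2) or (3). The parameters can be read off from $G$, and no linked group contains $A\times1$.

On two lines, the same argument gives $5$ tied groups, $25$ products and $2\cdot2$ groups defined by characters.
\end{proof}

\subsection{Languages without equality}

\begin{lemma}\label{lem:979}
Over $\Den\cap\Unb$, the subsets of $\allf$ fall into exactly $979$ classes of expressive equivalence. For one-sorted languages of intervals there are exactly $119$.
\end{lemma}

\begin{proof}
As in Lemma~\ref{lem:complete}, a set $S$ defines its own indistinguishability relation on each sort. Formulas without equality respect this relation. So the relations defined by $S$ are the preimages of those definable with equality in the quotient structure. By Theorem~\ref{thm:RN}, the class of $S$ determines, and is determined by, an $A$-invariant equivalence relation on each sort together with a closed group on the quotient containing the image of $A$. All such data occur: take for $S$ the preimages of all invariant relations, including equality.

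On points, the invariant equivalence relations are equality and the total relation. On intervals there are two more, whose classes are the columns and the rows. To see this, let $x\ne y$ be equivalent. Some endpoint of $y$ is not an endpoint of $x$. Moving it while fixing $x$ shows that two members of a column, or of a row, are equivalent. So the classes are unions of columns, or unions of rows, and the relation comes from an $A$-invariant equivalence relation on $\Q$.

The quotient of $\I$ is thus the plane, one of two lines, or a singleton. If all points are identified, Lemma~\ref{lem:108} and Theorem~\ref{thm:cam} give $108+2\cdot5+1=119$ classes. This is also the one-sorted count. If they are not, Lemma~\ref{lem:787} gives $787+2\cdot34+5=860$ classes.
\end{proof}

\section{Harvest: The Picture for Arbitrary Definable Relations}\label{sec:harvest}

\begin{theorem}\label{thm:main}
Consider first-order logic without equality, with primitives chosen from the set $\allf$ of all parameter-free definable relations on points and intervals.
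\begin{enumerate}
\item Over $\Den$, a set is complete if and only if it is contained in none of the 44 sets $\Inv(\tau)$, where $\tau$ is a group of Tab.~\ref{tab:min}, $\kappa$ or $\kappa\rho$. These are exactly the maximally incomplete sets.
\item Over $\Den\cap\Unb$ there are exactly $979$ languages up to expressive equivalence. Exactly $787$ define both equalities, and their automorphism groups are those of Lemma~\ref{lem:787}. Exactly five are maximally incomplete. With intervals only there are $119$ languages. Of these, $108$ define equality; they are the first-order reducts of $(\I(\Q),\alli)$, and their groups are those of Tab.~\ref{tab:int}.
\item Over $\Unb$ there are infinitely many maximally incomplete sets.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Lemmas~\ref{lem:complete} and~\ref{lem:incomp}, and part (3) is Lemma~\ref{lem:unb}. The counts in (2) are Lemmas~\ref{lem:108}--\ref{lem:979}. By the proof of Lemma~\ref{lem:complete}, a set is complete over $\Q$ exactly when its automorphism group is $A$. So by Lemmas~\ref{lem:min} and~\ref{lem:incomp} the maximally incomplete sets correspond to the five groups of Tab.~\ref{tab:min} with $T=\emptyset$.
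\end{proof}

\begin{corollary}\label{cor:five}
A set $S\subseteq\allf$ is complete over $\Den\cap\Unb$ if and only if each of the following five maps over $\Q$ breaks some member of $S$:
\begin{itemize}
\item the reflection $\rho$ and the rotation $\theta$, each acting on both sorts;
\item $[a,b]\mapsto[a,2b-a]$ and $[a,b]\mapsto[2a-b,b]$, each fixing all points;
\item $a\mapsto a+1$ on points, fixing all intervals.
\end{itemize}
A minimally complete set over this class has at most three members, and three is possible.
\end{corollary}

\begin{proof}
The maps lie outside $A$ and inside the minimal groups $\Bet$, $\Cyc$, $W_L$, $W_R$ and $A\times A$, respectively. Each therefore generates, together with $A$, a dense subgroup of its group.

For each member of a minimally complete set, choose one of the five groups that breaks it and preserves the other members. None of the chosen groups lies in the closed group generated by the rest. Suppose that at least four are chosen. If $A\times A$ is not among them, then $W_R=\rho W_L\rho$ gives a contradiction. If it is, then, up to symmetry, so are $W_L$ and one of $W_R$, $\Bet$, $\Cyc$. The closed group generated by the latter two does not preserve the partition into columns. It contains $A\times A$ by the proof of Lemma~\ref{lem:787}, again a contradiction.

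For sharpness, take betweenness and cyclic order on points, together with $1_{ip}\vee3_{ip}$. The first is broken only by $\theta$, the second only by $\rho$, and the third exactly by the other three maps.
\end{proof}

Up to symmetry, all these maps except the rotation already serve as counterexamples in~\cite{CDS2}. The rotation plays no role there, because it preserves no basic relation other than the equalities. We finish by recovering the theorem of that paper for $\Den$.

\begin{corollary}[Conradie, Durhan and Sciavicco~\cite{CDS2}]\label{cor:basic}
A subset of $\allr$ is complete over $\Den$ if and only if it is contained in none of
\begin{gather*}
S_L=\{0_{ip},1_{ip},14_{ii},=_i,=_p,<\},\qquad S_R=\{3_{ip},4_{ip},03_{ii},=_i,=_p,<\},\\
\alli\cup\{=_p,<\},\qquad \alli\cup\{2_{ip},=_p\}.
\end{gather*}
\end{corollary}

\begin{proof}
The four sets are preserved by $W_L$, by $W_R$, by the splitting group of $P$, and by $\sigma_p$, respectively. Conversely, the members of $\allr$ preserved by any one test lie in one of these sets. The stretching groups preserve just $S_L$ and $S_R$. A test given by a map that reverses the rationals preserves at most $2_{ip}$, $04_{ii}$ and the equalities. Rotations of both kinds preserve only the equalities. The map $\sigma_p$ preserves just the fourth set. The maps $\sigma_i$, $\sigma_i\sigma_p$ and $\kappa$, and the splittings whose chosen lines include $P$, break all mixed relations. Any other splitting preserves a subset of $S_L$ if its lines include $L_{-\infty}$, and a subset of $S_R$ otherwise.
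\end{proof}

\section{Conclusions}

Over dense orders, allowing arbitrary definable primitives leaves only finitely many obstructions to completeness. If the order is also unbounded, there are five: a language may fail to see the direction of time, fail to distinguish a line from a circle, fail to compare the right endpoints or the left endpoints of unrelated intervals, or fail to connect the two sorts. For this class we have also found every weaker language.

Two problems remain open here. Over $\Den$ we have determined the maximally incomplete languages, but not all languages. Over $\Unb$ the maximally incomplete languages are infinite in number, and we do not know whether they fall into finitely many natural families.

\end{document}
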